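\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Pigeonhole Proof for $k$-means++\\ with a Random Number of Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rozho\v{n} recently proved that, on every dataset and for most
$k\in\{K,\ldots,2K-1\}$, the $k$-means++ algorithm is an
$O(1)$-approximation with constant probability. We give a short,
self-contained proof based on a pigeonhole inequality and a geometric
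series. It also gives a stronger conclusion: when $k$ is uniform in this
range, the square root of the approximation ratio has expectation $O(1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given a finite dataset $X$ in $\R^d$ and a budget $k$, the goal in
$k$-means clustering is to find a set $S$ of $k$ centers with small cost
\[
  \phi(X,S)=\sum_{x\in X}\min_{c\in S}\|x-c\|_2^2.
\]
The $k$-means++ algorithm \cite{AV07} draws its centers from $X$ one at a
time, the first uniformly and each later one with probability proportional
to its squared distance from the centers drawn so far. Let $\ALG^t(X)$ be
the cost after $t$ draws, and let $\OPT^t(X)$ be the least cost achievable
with $t$ centers.

For a prescribed budget $k$, the expected ratio of these two costs can be
of order $\log k$ \cite{AV07}. Rozho\v{n} showed that no dataset is this
hard for most budgets at once.

\begin{theorem}[{\cite[Theorem 1]{Roz26}}]\label{thm:main}
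The following holds with a universal constant $C$. Let $X$ be any finite
nonempty dataset and let $K\ge1$. Then some set
$G\subseteq\{K,\ldots,2K-1\}$ with $|G|>K/2$ satisfies
\[
  \Prob\left[\frac{\ALG^t(X)}{\OPT^t(X)}\le C\right]\ge\frac12
  \qquad\text{for all }t\in G.
\]
\end{theorem}

The purpose of this note is to give a simpler proof. We establish the
following bound, which implies Theorem~\ref{thm:main} with $C=2^{18}$ by
Markov's inequality.

\begin{theorem}\label{thm:moment}
For every finite nonempty dataset $X$ and every $N\ge1$,
\[
  \sum_{t=1}^{N}\E\sqrt{\frac{\ALG^t(X)}{\OPT^t(X)}}\le64N.
\]
\end{theorem}

In both statements, a ratio $0/0$ is read as $1$, since the algorithm is
then optimal.

\subsection{Related work}

\paragraph{Fixed budgets.}
The expected approximation ratio of $k$-means++ is at most $8(\ln k+2)$
\cite{AV07}; see \cite{MRS20,KN26,Red26} for later work on the leading
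constant. We use only the first step of the analysis in \cite{AV07}, which
bounds the cost of the optimal clusters that already contain a center. It
is reproduced, with proofs, as Lemmas~\ref{lem:one-cluster}
and~\ref{lem:covered}.

\paragraph{Oversampling.}
With $k+\Omega(k)$ centers, the algorithm comes within a constant factor
of $\OPT^k(X)$ \cite{ADK09,Wei16,MRS20,KN26}. Call a center \emph{wasted}
if its optimal cluster contains an earlier center. The observation that at
least $\Delta$ of the first $k+\Delta$ centers are wasted is used in
\cite[Section 5]{MRS20}. Charging cost to wasted centers is also a known
idea: the analysis of \cite{Das13} in effect charges each of them the
average cost of a cluster without a center, and \cite{KN26} refines this
scheme. We use the same count with a different charge.

\paragraph{Random budgets.}
To our knowledge, the only earlier proof of Theorem~\ref{thm:main} is the
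original one \cite{Roz26}. It has three stages. The first bounds the
expected number of wasted centers in a prefix (Lemma~4 there). The second
shows that further samples repair this waste, using a stopping time, a
coupling with fair coins, and an inverse moment of the binomial
distribution (Lemma~5). The third constructs a randomly shifted partition
of the budgets into blocks, such that most budgets lie deep enough in their
block for the repair to succeed (Lemma~6).

We keep two ideas from that proof. One is to replace $\ALG^i(X)$ by
$\OPT^i(X)$ in the denominator of a sampling probability. The other is to
group budgets with comparable optima, use one reference clustering per
group, and exchange the sums over groups and steps. We need no repair
stage, and the cost of clusters without a center is never examined. Our
blocks are the plain dyadic ones, and the position of a budget within its
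block plays no role.

\subsection{The proof, in a nutshell}

We bound a whole interval of budgets $q,\ldots,r$ at once. An optimal
solution for budget $q$ has only $q$ clusters, so at least $r-q+1$ of the
first $r+1$ centers are wasted. This is one wasted center for each budget
in the interval. The cost never increases, so each of these budgets can be
charged to its own wasted center, drawn when the cost was at least as
large.

A center drawn at cost $A$ is wasted with probability $w/A$, where $w$ is
the cost of the clusters already hit and $\E w=O(\OPT^q(X))$. If a wasted
center pays $\sqrt A$, then step $i$ pays
$O\bigl(\OPT^q(X)/\sqrt{\OPT^i(X)}\bigr)$ in expectation. In units of
$\sqrt{\OPT^q(X)}$, this is $O\bigl(\sqrt{\OPT^q(X)/\OPT^i(X)}\bigr)$,
which decays geometrically as $\OPT^q(X)$ runs through the dyadic scales
below $\OPT^i(X)$. Thus each step pays $O(1)$ over all scales together.

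\section{Preliminaries}\label{sec:preliminaries}

The dataset $X$ is a multiset, and points at the same location count as
different elements. The notation $\phi(P,S)$ and $\OPT^t(P)$ applies to any
$P\subseteq X$, and $\phi(x,S)$ is the cost of the single point $x$. From
now on, $\ALG^t$ and $\OPT^t$ without an argument refer to $X$.

Let $c_1,c_2,\ldots$ be the sampled elements and let
$C_i=\{c_1,\ldots,c_i\}$, so that $\ALG^i=\phi(X,C_i)$. Given
$c_1,\ldots,c_i$, we have $c_{i+1}=x$ with probability
$\phi(x,C_i)/\ALG^i$. Both $\ALG^i$ and $\OPT^i$ are nonincreasing in $i$,
and $\ALG^i\ge\OPT^i$ in every run.

Let $m$ be the number of distinct locations in $X$. For $t<m$ we have
$\OPT^t>0$, so $c_{t+1}$ is well defined. No location is drawn twice, so
the cost is zero after $m$ draws and the algorithm stops. For $t\ge m$ we
therefore have $\ALG^t=\OPT^t=0$, and the ratio is $1$.

The only geometric fact we need is the following.

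\begin{lemma}[One cluster \cite{AV07}]\label{lem:one-cluster}
Let $P$ be a nonempty subset of $X$.
\begin{enumerate}[label=(\roman*)]
  \item A uniformly random $c\in P$ satisfies
  $\E[\phi(P,\{c\})]=2\OPT^1(P)$.
  \item Let $S$ be a finite nonempty set of centers with $\phi(P,S)>0$,
  and let $c$ equal $x\in P$ with probability $\phi(x,S)/\phi(P,S)$. Then
  $\E[\phi(P,S\cup\{c\})]\le8\OPT^1(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the mean of $P$ and put
$f(x)=\phi(P,\{x\})=\OPT^1(P)+|P|\,\|x-\mu\|_2^2$. Averaging over $x\in P$
gives (i). For (ii), put $F=\phi(P,S)$. Averaging the inequality
$\phi(x,S)\le2\phi(y,S)+2\|x-y\|_2^2$ over $y\in P$ gives
$\phi(x,S)\le2(F+f(x))/|P|$. Since $(u+v)\min\{u,v\}\le2uv$ for $u,v\ge0$,
\[
  \E[\phi(P,S\cup\{c\})]
  \le\sum_{x\in P}\frac{2(F+f(x))}{|P|\,F}\min\{F,f(x)\}
  \le\frac4{|P|}\sum_{x\in P}f(x)=8\OPT^1(P).\qedhere
\]
\end{proof}

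\section{Analysis}\label{sec:analysis}

\subsection{Charging budgets to wasted centers}\label{sec:charging}

Fix $1\le q<m$ and an optimal clustering for budget $q$. This is a
partition of $X$ into at most $q$ nonempty clusters $P$ with
$\sum_P\OPT^1(P)=\OPT^q$. Let $W_i$ be the union of the clusters that
contain at least one of $c_1,\ldots,c_i$. We first recall the standard
bound on its cost.

\begin{lemma}[Covered cost \cite{AV07}]\label{lem:covered}
For $1\le i\le m$, we have $\E[\phi(W_i,C_i)]\le8\OPT^q$.
\end{lemma}

\begin{proof}
Fix a cluster $P$, and let $E_s$ be the event that $c_s$ is the first
center in $P$. Conditioned on $E_s$ and on $c_1,\ldots,c_{s-1}$, the center
$c_s$ is distributed as in Lemma~\ref{lem:one-cluster}(i) if $s=1$, and as
in (ii) with $S=C_{s-1}$ otherwise. Later centers cannot increase the cost
of $P$. Hence the expected contribution of $P$ to $\phi(W_i,C_i)$ is at
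most $\sum_{s\le i}\Prob[E_s]\cdot8\OPT^1(P)\le8\OPT^1(P)$. Now sum over
$P$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:charging}
For $1\le q\le r<m$,
\[
  \sum_{t=q}^{r}\E\sqrt{\ALG^t}
  \le8\OPT^q\sum_{i=1}^{r}\frac1{\sqrt{\OPT^i}}.
\]
\end{lemma}

\begin{proof}
Let $I=\{i\in\{1,\ldots,r\}:c_{i+1}\in W_i\}$ index the wasted centers. At
most $q$ of the centers $c_1,\ldots,c_{r+1}$ are the first in their
cluster, so $|I|\ge r-q+1$. The last $r-q+1$ terms of the sequence
$\ALG^1\ge\cdots\ge\ALG^r$ are its smallest ones. Therefore, in every run,
\begin{equation}\label{eq:pigeonhole}
  \sum_{t=q}^{r}\sqrt{\ALG^t}\le\sum_{i\in I}\sqrt{\ALG^i}.
\end{equation}
Fix $i\le r$. The centers $c_1,\ldots,c_i$ determine $\ALG^i$, and given
these centers, the event $i\in I$ has probability $\phi(W_i,C_i)/\ALG^i$.
Using $\ALG^i\ge\OPT^i$ and Lemma~\ref{lem:covered}, we get
\[
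  \E\left[\one_{\{i\in I\}}\sqrt{\ALG^i}\right]
  =\E\left[\frac{\phi(W_i,C_i)}{\sqrt{\ALG^i}}\right]
  \le\frac{8\OPT^q}{\sqrt{\OPT^i}}.
\]
The lemma follows by taking expectations in \eqref{eq:pigeonhole}.
\end{proof}

\subsection{Proofs of the theorems}\label{sec:main-proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Every term with $t\ge m$ equals $1$, so it suffices to treat $N<m$. Put
$a_t=\sqrt{\OPT^t}>0$ and split $\{1,\ldots,N\}$ into the blocks
\[
  B_j=\{t\le N:2^j\le a_t<2^{j+1}\},\qquad j\in\mathbb Z.
\]
A nonempty block $B_j$ is an interval $\{q,\ldots,r\}$ with
$\OPT^q<4^{j+1}$, and $a_i\ge2^j$ for all $i\le r$. By
Lemma~\ref{lem:charging},
\[
  \sum_{t\in B_j}\E\sqrt{\frac{\ALG^t}{\OPT^t}}
  \le\frac{8\cdot4^{j+1}}{2^j}\sum_{i=1}^{r}\frac1{a_i}
  \le32\sum_{i\le N:\ 2^j\le a_i}\frac{2^j}{a_i}.
\]
Sum over $j$. For each $i$, the powers of two not exceeding $a_i$ add up to
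at most $2a_i$, so the total is at most $64N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ consist of those $t\in\{K,\ldots,2K-1\}$ for which
$\E\sqrt{\ALG^t/\OPT^t}\le256$. By Theorem~\ref{thm:moment} with $N=2K-1$,
the expectations for the $K$ budgets in this range sum to less than $128K$.
Fewer than $K/2$ of them can exceed $256$, so $|G|>K/2$. For $t\in G$,
Markov's inequality gives
\[
  \Prob\left[\frac{\ALG^t}{\OPT^t}>2^{18}\right]
  =\Prob\left[\sqrt{\frac{\ALG^t}{\OPT^t}}>512\right]\le\frac12.\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

\paragraph{Other parameters.}
Let $\varepsilon,\delta\in(0,1)$. With $128/\varepsilon$ in place of $256$,
the last proof gives more than $(1-\varepsilon)K$ budgets in
$\{K,\ldots,2K-1\}$, each of which has ratio at most
$(128/(\varepsilon\delta))^2$ with probability at least $1-\delta$. This
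bound is polynomial in $1/\delta$. In comparison, the proof in \cite{Roz26}
gives ratio $Le^L$ with failure probability $O(1/L)$.

\paragraph{Higher moments and the expectation.}
For any $0<p\le1$, the proof of Lemma~\ref{lem:charging} works with $p$-th
powers in place of square roots and gives
\begin{equation}\label{eq:general}
  \sum_{t=q}^{r}\E\bigl[(\ALG^t)^p\bigr]
  \le8\OPT^q\sum_{i=1}^{r}(\OPT^i)^{p-1}.
\end{equation}
For $p<1$, the sum over the blocks is then a geometric series with ratio
$4^{p-1}$. Hence, for $k$ uniform in $\{K,\ldots,2K-1\}$,
\[
  \E\left[\left(\frac{\ALG^k}{\OPT^k}\right)^{p}\right]
  =O\left(\frac1{1-p}\right).
\]
For $p=1$, inequality \eqref{eq:general} and monotonicity give
$\E[\ALG^{q+\Delta}]\le8\,\frac{q+\Delta}{\Delta+1}\OPT^q$, which recovers
the constant-factor oversampling guarantee of \cite{Wei16}. The series over
the blocks, however, no longer converges. Our argument therefore does not
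settle the question in \cite{Roz26} of whether the expected ratio itself is
$O(1)$.

\begingroup
\small
\begin{thebibliography}{MRS20}

\bibitem[ADK09]{ADK09}
Ankit Aggarwal, Amit Deshpande, and Ravi Kannan.
\newblock Adaptive sampling for $k$-means clustering.
\newblock In {\em APPROX--RANDOM 2009}, volume 5687 of {\em Lecture Notes
  in Computer Science}, pages 15--28. Springer, 2009.

\bibitem[AV07]{AV07}
David Arthur and Sergei Vassilvitskii.
\newblock $k$-means++: The advantages of careful seeding.
\newblock In {\em Proceedings of the 18th Annual ACM-SIAM Symposium on
  Discrete Algorithms}, pages 1027--1035. SIAM, 2007.

\bibitem[Das13]{Das13}
Sanjoy Dasgupta.
\newblock Algorithms for $k$-means clustering.
\newblock Lecture notes for CSE 291, University of California, San Diego,
  2013.

\bibitem[KN26]{KN26}
Haim Kaplan and David Naori.
\newblock Tight bounds for $k$-median++ and improved bounds for
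  $k$-means++.
\newblock arXiv:2611.18544, 2026.

\bibitem[MRS20]{MRS20}
Konstantin Makarychev, Aravind Reddy, and Liren Shan.
\newblock Improved guarantees for $k$-means++ and $k$-means++ parallel.
\newblock In {\em Advances in Neural Information Processing Systems 33},
  2020. Full version: arXiv:2010.14487.

\bibitem[Red26]{Red26}
Aravind Reddy.
\newblock The exact approximation ratio of $k$-means++.
\newblock arXiv:2611.14573, 2026.

\bibitem[Roz26]{Roz26}
V\'aclav Rozho\v{n}.
\newblock Randomizing the number of centers in $k$-means++.
\newblock arXiv:2607.26202, 2026.

\bibitem[Wei16]{Wei16}
Dennis Wei.
\newblock A constant-factor bi-criteria approximation guarantee for
  $k$-means++.
\newblock In {\em Advances in Neural Information Processing Systems 29},
  pages 604--612, 2016.

\end{thebibliography}
\endgroup

\end{document}
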